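# SETTLE: Complete Polynomial-Time Path Planning for Square Units of Different Sizes at Constant Density, in Rooms and on Wide Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent path planning is tractable when each unit occupies one node of a graph and optimality is not required. With larger units, even deciding whether a solution exists is PSPACE-hard. Known positive results assume that the free space is already conveniently distributed, for example as a margin around each unit or along each wall.

We show that, for axis-parallel square units of arbitrarily mixed sizes, a bound on density can replace such assumptions. Our algorithm, SETTLE, runs in polynomial time and is complete on two classes of instances. In the first, the map is any rectilinear region, and the starts and targets lie in given disjoint square rooms of equal size, each at most 1/40 full. Such an instance is solvable exactly when each unit could reach its target alone. In the second, the map is a well-connected union of large squares, every start and target lies in one of them, and the units are sufficiently small compared to these squares, depending on $\varepsilon$. Every such instance of overall density at most $1/4-\varepsilon$ is solvable. In both classes, units may touch each other and the walls, and may form completely packed regions.

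The constant 1/4 is within a factor of two of the best possible. At densities arbitrarily close to 1/2, there are states of arbitrarily small squares in a box in which no unit can move.

## 1. Introduction

The units in a game or a warehouse often differ in size. When all units fit on one tile, any blank tile is useful to any unit, and a blank can be passed from place to place. With several sizes, neither statement holds. The free space can be split into holes too small to use, and the units around these holes can lock each other in place.

Wang and Botea (2011) proposed a way to deal with hard path planning problems: find a class of instances that is easy to recognize and on which a polynomial algorithm is complete. Their algorithm, MAPP, does this for units of one size. They close by proposing an extension to heterogeneous units. We take up this question for square units of different sizes. We ask whether it is enough to know *how much* free space there is, without knowing its shape.

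We introduce SETTLE, a deterministic polynomial-time algorithm, and prove two completeness results for it.

- **Rooms in an arbitrary rectilinear map (Theorem 10).** Suppose that the starts and targets lie in disjoint square rooms of equal size, each at most 1/40 full. Then the instance is solvable if and only if each unit has a path when the others are ignored. The passages between rooms can be arbitrarily narrow.
- **Wide maps (Theorem 17).** Suppose that the map is a union of $L\times L$ squares connected through large overlaps, and that each start and target lies in one of them. If the units have side at most $c\varepsilon^8L$, for an absolute constant $c>0$, and cover at most a fraction $1/4-\varepsilon$ of the map, then the instance is solvable.

In particular, any two packings of the same squares of total area at most 1/40 in a unit box are connected by $O(n^4)$ moves, where $n$ is the number of squares. Neither result restricts the ratio between the largest and the smallest unit. We do not determine the exact thresholds. We show that 1/40 cannot be raised above 1/3, and that 1/4 cannot be raised above 1/2.

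The main idea resembles shaking a container to make its contents settle. Units slide left when they can, and they are shifted vertically whenever this lets one of them escape from the unit that blocks it. We prove that, when the process stops, the units fill at least a quarter of the region behind them, up to boundary terms. The remaining space then contains a large blank. This blank can travel through the map, packing the units it meets into crates of equal size. After that, the problem is a sliding tile puzzle.

Section 2 reviews related work, and Sections 3 and 4 define the problem and the two classes. Sections 5 and 6 present and analyse the basic algorithm. Section 7 extends it to wide maps, and Section 8 gives unsolvable instances.

## 2. Related Work

For units that occupy one node each, solvability is well understood (Wilson, 1974; Kornhauser, Miller, & Spirakis, 1984). Rectangles in a box give the PSPACE-hard warehouseman's problem (Hopcroft, Schwartz, & Sharir, 1984), which stays hard for dominoes (Hearn & Demaine, 2005). Equal squares are PSPACE-hard among obstacles (Solovey & Halperin, 2016). This holds even for labelled $8\times8$ squares in a simple grid polygon (Abrahamsen et al., 2025).

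The closest positive result is that of Sharma and Aloimonos (1992). They rearrange square blocks of different sizes in polynomial time, given temporary storage space distributed in a prescribed way and constraints on the sizes and placement of the blocks. For equal discs, polynomial algorithms assume that the starts and targets are well separated (Adler, de Berg, Halperin, & Solovey, 2015), or that each has its own empty revolving area (Solomon & Halperin, 2018; Agarwal, Geft, Halperin, & Taylor, 2023). Farhana, Filtser, and Goldshtein (2026) allow equal discs to touch, provided that all starts and targets keep a margin from the obstacles.

In all these results, the room needed for manoeuvring is supplied with the input. SETTLE has to create it. To our knowledge, no constant density was previously known to guarantee solvability for squares of arbitrary sizes, even in a square box without obstacles. Such a guarantee depends on the shape of the units: equal discs in a square can be packed at arbitrarily low density so that no single disc can move (Kahle, 2012).

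Several ingredients come from earlier work. Recording a horizontal or vertical relation for each pair of blocks, and changing these relations to compact a layout, is standard in circuit design (e.g., Murata, Fujiyoshi, Nakatake, & Kajitani, 1996). So is the tree of left contacts (Guo, Cheng, & Yoshimura, 1999). Lemma 8 opens a lane by shifting many units, as Farhana et al. do for discs. Lemma 13 uses the cycle lemma argument of Dvoretzky and Motzkin (1947). The terms *blank travel* and *private zone* are borrowed from MAPP. The main new step is the density bound of Section 6.1.

## 3. Problem Statement

A *map* $M$ is a finite union of closed axis-parallel rectangles. We write $|M|$ for its area. There are $n$ labelled units. Unit $u$ is an axis-parallel square of side $s_u>0$, with lower left corner $(x_u,y_u)$. Two regions *meet* if their interiors intersect. A *state* places all units inside $M$ so that no two meet.

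A *move* slides one unit along a horizontal or vertical segment, passing only through states. Moves are reversible. An *instance* consists of a map, a start state and a target state, and a *solution* is a sequence of moves from the former state to the latter. All input numbers are rational. The coordinates computed below have a common denominator of polynomial bit length.

The results also apply to grid maps, where sizes and positions are integers and units move one tile at a time. Rounding all coordinates down preserves every inequality $x_u+s_u\le x_v$ or $y_u+s_u\le y_v$, and likewise those between units and obstacle tiles. Hence each move becomes a sequence of legal one-tile steps.

We use two published results.

**Fact A** (Meir & Moser, 1968). *Let $w,h>k$. Squares of side at most $k$ and total area at most $(w-k)(h-k)$ can be packed in a $w\times h$ rectangle. A shelf algorithm finds the packing in polynomial time.*

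**Fact B** (Wilson, 1974; Kornhauser et al., 1984). *Consider labelled pebbles on a 2-connected graph that has at least eight nodes and is not a cycle. If at least two nodes are unoccupied, then any arrangement can be turned into any other by moving pebbles to adjacent unoccupied nodes. Such a sequence can be computed in polynomial time.*

## 4. The ROOMY and WIDE Classes of Instances

**Definition 1.** An instance is ROOMY if $M$ contains $L\times L$ squares, called *rooms*, no two of which meet, such that the following hold in both the start and the target state.

1. Each unit lies inside a room.
2. The units in each room have total area at most $L^2/40$.

**Definition 2.** An instance is WIDE if $M$ is the union of finitely many $L\times L$ squares, called *halls*, such that the following hold.

1. The halls form a connected graph, where two halls are adjacent if their intersection contains a square of side $L/2$.
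2. In both the start and the target state, each unit lies inside some hall.

The *density* of the instance is $\sum_u s_u^2/|M|$.

Rooms and halls are axis-parallel and are given with the input, so all conditions can be checked in polynomial time. If the units have side at most $L/2$, then every instance in a rectangle with sides at least $L$ is WIDE. So is every instance on an edge-connected union of cells of a grid with spacing $L$. There, the halls are the $L\times L$ squares in $M$ with corners at multiples of $L/2$.

## 5. Basic SETTLE

The basic algorithm works inside one square $Q\subseteq M$, scaled to be $[0,1]^2$. It considers only the units that meet $Q$. Let $A$ be their total area, and let $k$ be an upper bound on their sides. A unit inside $Q$ is *free*. The other units are *pinned* and never move. Every point of a pinned unit is within $L_\infty$ distance $k$ of the boundary of $Q$.

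Fix a step length $0<\tau\le k/n^2$. A free unit $v$ is *active* if $x_v\ge\tau$.

### 5.1 Example

Suppose that unit $v$ rests against the right side of unit $p$, and that unit $w$ sits on top of $v$. Unit $v$ can move neither left nor up. However, if there is enough space above $w$, we can raise $w$ and then $v$, until $v$ is entirely above $p$. Now $p$ no longer blocks $v$. If no such rearrangement exists, then other units must be holding $v$ and $p$ in place. The analysis will count the area of those units.

### 5.2 Shaking and Sliding

The algorithm maintains a strict partial order $\prec$. To *reset* it means to set $u\prec v$ iff $x_u+s_u\le x_v$. Two distinct units that are incomparable under $\prec$ are *stacked*. We maintain two invariants:

- **(I1)** If $u\prec v$, then $x_u+s_u\le x_v$.
- **(I2)** Of two stacked units, one is entirely below the other, with touching allowed, and their horizontal projections are at distance less than $\tau$.

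A *shake* is a choice of new $y$-coordinates that keeps pinned units in place, free units inside $Q$, and the lower unit of each stacked pair entirely below the upper one. Shakes are the solutions of a system of difference constraints. They are closed under coordinatewise minimum, so there is a *lowest* shake.

For an active unit $v$, take a $\prec$-predecessor $p$ with the largest right edge $x_p+s_p$. If it exists and $x_v-(x_p+s_p)<\tau$, then $p$ is the *parent* of $v$, and $v$ is a *child* of $p$. Otherwise $v$ has no parent.

**Algorithm 1** Settling.

```
1: reset ≺
2: loop
3:    if some active unit v has no parent then
4:       slide v left by τ and reset ≺
5:    else if some shake puts an active unit v entirely above
              or entirely below its parent p then
6:       perform that shake and delete the pair (p, v) from ≺
7:    else
8:       perform the lowest shake and stop
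```

**Lemma 3.** *Algorithm 1 maintains the invariants, runs in time polynomial in the input size and $1/\tau$, and can be executed with $O(n^2/\tau)$ moves.*

*Proof.* The invariants hold after a reset. In line 6 there is no $w$ with $p\prec w\prec v$, since $w$ would have a larger right edge than $p$. Thus $\prec$ stays transitive. The new stacked pair satisfies (I2) by construction.

The slide in line 4 is legal. Predecessors of $v$ are at least $\tau$ away, successors are on its right, and all other units are above or below it.

To perform a shake, first move the units that rise, from the highest to the lowest. Then move those that descend, from the lowest to the highest. Only units with overlapping horizontal projections could collide, and this schedule preserves their vertical order. For the same reason, consecutive shakes can be merged into one sequence of at most $n$ moves.

Line 4 is executed at most $n/\tau$ times, and line 6 at most $n^2$ times in a row. Each test in line 5 adds one difference constraint to the system and takes polynomial time. $\square$

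### 5.3 Private Zones

From now on, consider the final state. Let $b_u=y_u$. For a free unit $u$, let $t_u$ be the minimum of 1 and of all $b_v$ with $v$ stacked above $u$. For a pinned unit, let $t_u=b_u+s_u$. The *private zone* of $u$ is $[x_u,x_u+s_u]\times[b_u,t_u]$. Its height is $h_u=t_u-b_u\ge s_u$.

**Lemma 4.** *Every active unit has a parent, and the following hold.*

*(a) If $u$ and $v$ are stacked, then $(b_u,t_u)$ and $(b_v,t_v)$ are disjoint.*

*(b) For a free unit $u$, either $t_u=1$ or $t_u=b_v$ for some $v$ stacked with $u$. Likewise, either $b_u=0$ or $b_u=t_v$ for some $v$ stacked with $u$.*

*(c) If $v$ is a child of $p$, then $t_v-s_v<b_p+s_p$ and $t_p-s_p<b_v+s_v$. In particular, $(b_v,t_v)$ and $(b_p,t_p)$ intersect.*

*(d) Two children of the same unit are stacked.*

*Proof.* Parents exist because the test in line 3 failed. Part (a) and the first half of (b) follow from the definition of $t_u$. Since the shake is lowest, either $b_u=0$ or $b_u=b_v+s_v$ for some $v$ stacked below $u$. In the latter case $t_v=b_u$.

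Raising a single unit to the top of its zone is a shake. If an inequality in (c) failed, then raising $v$ or $p$ in this way would pass the test in line 5.

For (d), suppose that $v\prec w$ are both children of $p$. Then $v$ is a predecessor of $w$ with a larger right edge than $p$, a contradiction. $\square$

A *level* is a number $y\in(0,1)$ different from all $b_u$ and $t_u$. Unit $u$ *crosses* level $y$ if $b_u<y<t_u$. Let $d_u(y)$ be the distance from $y$ to $[b_u,t_u]$.

The *chain* from $u$ towards $y$ is the sequence $u=u_0,u_1,\dots,u_r$ obtained by applying Lemma 4(b) repeatedly in the direction of $y$. It ends at the first unit that is pinned or crosses $y$. Its units are distinct, so $r<n$.

**Lemma 5.** *For each $i$, we have $d_{u_i}(y)\le d_u(y)$, and the horizontal projections of $u$ and $u_i$ are at distance at most $d_u(y)+i\tau$.*

*Proof.* Each step goes towards $y$. The zones of $u_1,\dots,u_{i-1}$ occupy consecutive height intervals between the zone of $u$ and level $y$. The units are squares, so their widths sum to at most $d_u(y)$. By (I2), each step adds a gap of less than $\tau$. $\square$

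## 6. Worst-case Analysis

We first bound the space that settled units can waste. We then deduce completeness on ROOMY.

### 6.1 The Density of a Settled State

For a unit $p$, let $w_p(y)=s_p+d_p(y)$ if some child of $p$ crosses $y$ but $p$ does not. Otherwise let $w_p(y)=0$. Define
$$F(y)=\sum_{\substack{v\text{ active}\\ v\text{ crosses }y}}s_v+\sum_p w_p(y).$$
The first sum measures the zones on level $y$. The next lemma shows that the second sum pays for the gaps between them.

**Lemma 6.** *Let $\sigma=[\xi,\xi']\times\{y\}\subset Q$ be a segment on a level $y$, with $\xi\ge k+\tau$. Suppose that no pinned unit is within $L_\infty$ distance $3k$ of $\sigma$. If a point $(x,y)\in\sigma$ lies in a zone, then $x-\xi\le F(y)+n^2\tau$.*

*Proof.* Let $v$ be a unit whose zone contains a point of $\sigma$. It is not pinned, and its right edge is at least $k+\tau$, so it is active. Suppose that $x_v>\xi$, and let $p$ be the parent of $v$. By Lemma 4(c), $d_p(y)\le s_v\le k$.

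Take the chain $p=u_0,\dots,u_r$ towards $y$. By Lemma 5, each of its zones is within distance $2k+n\tau\le3k$ of $(x_v,y)\in\sigma$. Hence no $u_i$ is pinned, and $u_r$ crosses $y$.

We claim that $u_i\prec v$ for all $i$. This holds for $i=0$. Let $i\ge1$ and assume $y>t_p$, the other case being symmetric. Then
$$b_v<t_p\le b_{u_i}<y<t_v .$$
Thus $u_i\ne v$, and the two are not stacked, by Lemma 4(a). If $v\prec u_i$, then transitivity gives $u_{i-1}\prec u_i$, although these units are stacked. This proves the claim.

Therefore $u_r$ lies to the left of $v$. By Lemma 5, the gap between their zones on level $y$ is at most $w_p(y)+n\tau$. This includes the case $r=0$, where the gap is less than $\tau$.

Start at the zone containing $(x,y)$ and repeat this step until abscissa $\xi$ is reached or passed. The units whose zones we visit on $\sigma$ are distinct, active, and cross $y$. By Lemma 4(a) and (d), they have distinct parents. Adding their widths and the at most $n$ gaps gives the bound. $\square$

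**Lemma 7.** $\int_0^1F(y)\,dy\le4A$.

*Proof.* For each unit $u$, define
$$g_u=\max(0,\,2s_u-h_u)\in[0,s_u],\qquad \Phi(u)=s_uh_u-4s_u^2+\tfrac94g_u^2 .$$
We will show that every unit $p$ satisfies
$$\int w_p+\sum_{v\text{ child of }p}\Phi(v)\le\tfrac94g_p^2. \tag{1}$$
Each active unit is the child of exactly one unit. Summing (1) over $p$ therefore gives
$$\int F=\sum_{v\text{ active}}s_vh_v+\sum_p\int w_p\le4\sum_{v\text{ active}}s_v^2+\tfrac94\sum_{p\text{ not active}}g_p^2\le4A.$$

To prove (1), write $c=s_p$ and $g=g_p$. Let $v$ be a child of side $a$. Adding the two inequalities of Lemma 4(c) gives $h_v<2a+2c-h_p$, so
$$a\le h_v\le2a+g.$$
For fixed $a$, the value $\Phi(v)$ is a convex function of $h_v$. At $h_v=a$, $2a$ and $2a+g$ it equals $-\frac34a^2$, $-2a^2$ and $ag-2a^2$, respectively.

Say that $v$ *overhangs* upwards by $o$ if $o=t_v-t_p>0$, and downwards by $o$ if $o=b_p-b_v>0$. By Lemma 4(a), (c) and (d), at most one child overhangs in each direction. For an overhang $o$, put $\alpha=o+c-g$. Lemma 4(c) gives $o<a+c-h_p$, and so $\alpha\le a$. Since $c\ge g$, the overhang contributes to $\int w_p$ at most
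$$co+\tfrac12o^2\le g\alpha+\tfrac12\alpha^2\le\left(g+\tfrac a2\right)\alpha. \tag{2}$$

*Case 1: some child $v$ overhangs in both directions.* Then it is the only child. Let its overhangs be $o,o'$, with corresponding values $\alpha,\alpha'$. Since $2c-g\le h_p$,
$$\alpha+\alpha'\le o+o'+h_p-g=h_v-g.$$
The left side of (1) is thus at most $(g+\frac a2)(h_v-g)+\Phi(v)$, which is convex in $h_v$. At $h_v=a$ this is at most $ga-\frac14a^2\le g^2$. At $h_v=2a+g$ it equals $3ga-a^2\le\frac94g^2$.

*Case 2: no child overhangs in both directions.* By (2) and convexity, an overhanging child contributes to the left side of (1) at most
$$ga+\tfrac12a^2+\max\left(-\tfrac34a^2,\ ag-2a^2\right)=\max\left(ga-\tfrac14a^2,\ 2ga-\tfrac32a^2\right)\le g^2 .$$
There are at most two such children.

Any other child contributes $\Phi(v)$, which is negative if $h_v\le2a$. If $h_v>2a$, let $\ell_v=h_v-2a$. Then $\Phi(v)=a\ell_v-2a^2\le\ell_v^2/8$. The intervals $[b_v+s_v,\,t_v-s_v]$ of these children are disjoint and have lengths $\ell_v$. By Lemma 4(c), they lie in $[t_p-c,\,b_p+c]$, so $\sum\ell_v\le g$. The total is at most $2g^2+g^2/8\le\frac94g^2$. $\square$

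### 6.2 Completeness on ROOMY

Once there is a margin of width $k$, any unit can be taken out of a group, however tightly the group is packed.

**Lemma 8.** *Suppose that some units of side at most $k$ lie in $Z=[x_1,x_2]\times[y_1,y_2]$. Suppose also that $[x_1-k,x_2]\times[y_1-k,y_2+k]$ lies in $M$ and meets no other unit. Then any unit $u$ in $Z$ can be brought, at the same height, into the lane $x_1-k\le x\le x_1$. This takes $O(n)$ moves and leaves the other units where they were.*

*Proof.* Raise by $k$ every other unit $v$ in $Z$ with $y_v\ge y_u$, starting with the highest. Lower by $k$ every unit in $Z$ with $y_v<y_u$, starting with the lowest. No collision occurs, and none of these units now meets the band $y_u\le y\le y_u+k$. Slide $u$ into the lane and undo the other moves. $\square$

By reversing these moves, a unit in the lane can be inserted at any unoccupied position in $Z$.

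**Proposition 9.** *Any two states of the same $n$ units of total area at most $1/40$ in $[0,1]^2$ are connected by $O(n^4)$ moves, computable in polynomial time.*

*Proof.* All sides are less than $k=0.16$. Run Algorithm 1 with $\tau=1/(2000n^2)$. There are no pinned units. Let $u$ have the largest right edge $X$ in the final state, and let $D=X-k-3n^2\tau$.

Define $\rho(y)=0$ if $u$ crosses $y$, and $\rho(y)=s_u+d_u(y)$ otherwise. By Lemma 5, each level $y$ is crossed by a unit with right edge at least $X-\rho(y)-n\tau$. Lemma 6, with $\xi=k+\tau$, gives $F(y)\ge\max(0,D-\rho(y))$.

For $z\in[0,1]$, the levels with $\rho(y)\le z$ have measure at least $z$. Hence, if $D>0$, Lemma 7 gives $D^2/2\le4A\le1/10$. It follows that $X\le0.16+0.0015+\sqrt{0.2}<0.61$.

Let $Z=[0.77,1]\times[0.16,0.84]$. Since $(0.23-k)(0.68-k)>1/40$, Fact A gives a packing of all units in $Z$. Fix one, independently of the state. Repeatedly take the unit with the largest $x$-coordinate among those not yet in $Z$. Nothing prevents it from sliding right into the lane $0.61\le x\le0.77$. Move it vertically to the required height, and insert it at its place in $Z$ by Lemma 8.

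Both states reach the same packing in $O(n^4)$ moves. Reverse one of the two sequences. $\square$

**Theorem 10.** *A ROOMY instance is solvable if and only if each unit can reach its target when all other units are removed. In that case, a solution can be computed in polynomial time.*

*Proof.* The condition is clearly necessary. For sufficiency, scale so that $L=1$, and let $k=0.16$. The *core* of a room is the concentric square of side $1-2k$. The units that start or end in a given room have total area at most $1/20$. By Fact A, we can reserve disjoint places for all of them in its core.

By Proposition 9, we may assume that each unit starts and ends at its reserved places. Now treat the units that change rooms one at a time. Use Lemma 8 to take the unit out of its start core, move it to the lane of its target core, and insert it there.

It remains to find a path between the two lanes that avoids all cores. Some path exists in the empty map, by assumption. The positions at which the unit meets a given core form an open square. At every position on the boundary of that square, the unit lies inside the room and meets no core. So each part of the path inside the open square can be replaced by a part of its boundary.

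The positions that avoid the cores and stay in $M$ form a rectilinear set of polynomial complexity. A graph search on the grid of lines through its edges finds a path with polynomially many moves. $\square$

## 7. Extending the Completeness Range

On a WIDE instance we assume only a bound on the overall density, so many halls may be completely full. The extended algorithm creates one large blank and moves it through the map, along a route that keeps supplying it with free space.

### 7.1 Creating a Blank

**Lemma 11.** *In the setting of Section 5, let $0<\eta<1/4$, $k\le\eta/100$ and $A\le1/4-\eta$. After Algorithm 1 is run with $\tau=k/n^2$, there is a square of side $\eta/2$ in $Q$ that meets no unit.*

*Proof.* By Lemma 7, some level $y\in[\eta/2,1-\eta/2]$ has
$$F(y)\le\frac{1-4\eta}{1-\eta}<1-3\eta.$$
Such a level is easy to find, as $F$ is piecewise linear. Apply Lemma 6 to $[\eta/2,1-\eta/2]\times\{y\}$. It shows that no zone contains a point $(x,y)$ with $1-2.4\eta\le x\le1-0.5\eta$.

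Let $S$ be the square of side $\eta/2$ centred at $z=(1-1.5\eta,\,y)$. Suppose that a unit meets $S$, and take its chain towards $y$. By Lemma 5, every zone of the chain comes within $\eta/4$ of level $y$. Also, its whole horizontal projection is within $\eta/2+3k<0.9\eta$ of the abscissa of $z$.

Each of these zones thus has a point at distance at least $\eta/4>k$ from the boundary of $Q$, so none of the units is pinned. The last one therefore crosses level $y$ within $0.9\eta$ of $z$, a contradiction. $\square$

### 7.2 Choosing a Route

Fix $0<\varepsilon<1/4$ and let
$$q=\lceil800/\varepsilon^2\rceil,\qquad T=L/q,\qquad B=L/q^3,\qquad k=L/q^4 .$$
Consider a WIDE instance of density at most $1/4-\varepsilon$ whose units have side at most $k$.

Overlay two nested grids, with spacings $T$ and $B$. A *sector* is a cell of the first grid that lies in some hall. A *slot* is a cell of the second grid that lies in some hall. A *window* is any axis-parallel square of side $qB$ in $M$. The following standard estimate controls the losses at boundaries.

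**Lemma 12.** *If each square in a finite axis-parallel family is enlarged about its centre by a factor $\theta\ge1$, then the area of the union grows by a factor of at most $\theta^2$.*

*Proof.* On a line, the enlargement of an interval lies in the enlargement of the component of the union that contains it. So total length grows by a factor of at most $\theta$. Stretch the squares horizontally and apply this on every horizontal line. Then do the same vertically. $\square$

Call a sector *light* if units cover at most a fraction $1/4-\varepsilon/2$ of it in the start state.

**Lemma 13.** *There is a walk through edge-adjacent sectors, of length linear in their number, that visits all of them. For every $j$, its first $j$ visits include at least $\varepsilon j/2$ distinct light sectors.*

*Proof.* Let $N$ be the number of sectors. The sectors in a hall form a rectangular block, and adjacent halls share a sector. Hence the sectors are connected. They cover each hall shrunk by the factor $1-2/q$, so Lemma 12 gives
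$$NT^2\ge(1-2/q)^2|M|\ge(1-\varepsilon)|M|. \tag{3}$$
On average, units thus cover at most a fraction $(1/4-\varepsilon)/(1-\varepsilon)\le1/4-3\varepsilon/4$ of a sector. By Markov's inequality, at least $\varepsilon N$ sectors are light.

Take the closed walk around a spanning tree, which has fewer than $2N$ visits. Mark one visit to each light sector. Give weight $1-\varepsilon/2$ to marked visits and $-\varepsilon/2$ to the others. The total weight is nonnegative. If we start the walk just after a minimum of the partial sums, then every prefix has nonnegative weight. $\square$

The first sector $Q$ of the walk is light. The units that meet it have total area at most
$$(1/4-\varepsilon/2)T^2+4kT+4k^2\le(1/4-\varepsilon/4)T^2.$$
Apply Lemma 11 to $Q$, with $\eta=\varepsilon/4$. We obtain an empty square $S\subset Q$ of side $\varepsilon T/8$. Call the resulting state the *base state*. The covered area of each sector is unchanged, and each unit still lies inside a hall.

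The *route* is a sequence of windows $W_0,W_1,\dots$, each obtained from the previous one by a horizontal or vertical shift of at most $k$. It has three stages.

1. The window stays inside $S$ and sweeps all of it.
2. The window follows the walk of Lemma 13. It stays inside each sector until it has swept all of it, and then crosses into the next.
3. The window passes through all halls, always staying inside one of them. In each hall, it takes every position whose offsets from the hall's corner are multiples of $k$.

The length of the route is polynomial in $q$ and the number of halls. Because of stage 3, every unit of the base state lies inside some window.

Let $U_i=W_0\cup\dots\cup W_i$, and let $E_i$ be the area of the part of $U_i$ that is empty in the base state.

**Lemma 14.** *After stage 1, $E_i\ge\frac{12}{q}\max(|U_i|,T^2)$.*

*Proof.* Note that $12/q\le\varepsilon^2/64$. During the first visit of the walk, $U_i\subseteq Q$ and $E_i\ge|S|=\varepsilon^2T^2/64$.

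Later in stage 2, suppose that $j\ge1$ visits are complete. Then $|U_i|\le2jT^2$, while $E_i\ge\frac34\cdot\frac{\varepsilon j}2T^2$ by Lemma 13.

In stage 3, the set $U_i$ contains all sectors. By (3), $E_i\ge(1-\varepsilon)|M|-(1/4-\varepsilon)|M|=\frac34|M|$. $\square$

### 7.3 Blank Travel

A *crate* is a possibly empty group of units inside one slot. Different crates occupy different slots. Units that are not in crates are *loose*. Initially, all units are loose.

**Lemma 15.** *Let $\mathcal D$ be a set of slots that meet no loose unit. Suppose that its adjacency graph is 2-connected and contains a block of two columns and five rows. Suppose also that all crates lie in $\mathcal D$, and that at least ten of its slots hold no crate. Then, in polynomial time, we can*

*(a) bring the crates to any distinct slots of $\mathcal D$;*

*(b) transfer a unit from its crate to any unoccupied position in another crate.*

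*Proof.* A crate can move to an adjacent vacant slot by moving its units one at a time, the foremost first. So (a) follows from Fact B.

For (b), place the two crates in rows 2 and 4 of the right column of the block, and leave the rest of the block vacant. Use Lemma 8 to take the unit out into the left column. Move it vertically, and insert it into the other crate. $\square$

A loose unit is *accessible* from a window $W$ if it meets $W$ and at least one of its two projections is contained in the corresponding projection of $W$.

**Lemma 16.** *Suppose that no crate meets $W$ and that some unit is accessible from $W$. Then some accessible unit can be moved so that its centre is within $L_\infty$ distance $k$ of the centre of $W$. No other unit moves.*

*Proof.* Put the origin at the centre of $W$. Choose an accessible unit $u$ whose centre $(x,y)$ minimizes $|x|+|y|$. By symmetry, assume that its vertical projection lies in that of $W$, and that $x\ge0$. If $x>k$, slide $u$ left until its centre has abscissa $k$. It stays in the union of $W$ and its original position, and hence in $M$.

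Suppose that a unit $v$ blocks it when its centre is at $(x',y)$, with $x'>k$. Let $\lambda=(s_u+s_v)/2\le k$. The centre of $v$ is $(x'-\lambda,y')$, with $|y'-y|<\lambda$. Thus
$$|x'-\lambda|+|y'|<x'+|y|\le|x|+|y|.$$
Moreover, $v$ meets $W$ and its horizontal projection lies in that of $W$. So $v$ is accessible, contradicting the choice of $u$.

Now $u$ lies inside $W$ and is still a nearest accessible unit. Repeat the argument vertically. $\square$

The *inner part* of a window is obtained by moving each side inwards by $2k$. Let $\mathcal D_i$ be the set of slots contained in the inner part of some $W_j$ with $j\le i$. Each inner part contains a rectangular block of at least $5\times5$ slots, and consecutive blocks share at least two slots. Hence $\mathcal D_i$ is 2-connected.

Algorithm 2 follows the route. It keeps at most one *open* crate, which is still being filled. Emptied crates are discarded.

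**Algorithm 2** Blank travel.

```
1: for each window W_i of the route do
2:    while some loose unit is accessible from W_i do
3:       move all crates to slots of D_i that do not meet W_i
4:       extract a unit u by Lemma 16
5:       move u into a slot containing the centre of W_i, as a new crate
6:       if there is an open crate, and its units together with u
            have area at most (B − k)² then
7:          transfer all these units to an empty crate, packed by Fact A
8:          make that crate the open one
9:       else
10:         close the open crate, if any, and make u's crate the open one
```

### 7.4 Completeness on WIDE

**Theorem 17.** *Let $0<\varepsilon<1/4$ and $q=\lceil800/\varepsilon^2\rceil$. Every WIDE instance of density at most $1/4-\varepsilon$ whose units have side at most $L/q^4$ is solvable. A solution can be computed in time polynomial in the input size and $1/\varepsilon$.*

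*Proof.* We first show that Algorithm 2 can be executed from the base state. Nothing happens during stage 1, since $S$ is empty.

*No loose unit meets $\mathcal D_i$ during iteration $i$.* At the end of iteration $i-1$, a loose unit that meets $W_{i-1}$ is not accessible. It therefore straddles a side of that window, and reaches at most $k$ into it. So it does not meet the inner part of $W_i$. Loose units do not move until they are extracted, so the claim follows by induction. Since the inner part of $W_i$ is free of other units, line 5 is also possible.

*There are enough vacant slots.* The extracted units originally lay in the windows $W_0,\dots,W_i$ enlarged by the factor $1+2/q^2$. By Lemma 12, their total area is at most $(1+1/q)|U_i|-E_i$. Each closed crate holds area more than $(B-k)^2-k^2=(1-2/q)B^2$.

The slots of $\mathcal D_i$ cover each of these windows shrunk by the factor $1-4/q$. So their total area is at least $(1-4/q)^2|U_i|$. If $f$ of them hold no closed crate, then
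$$
\begin{aligned}
(1-2/q)fB^2&\ge(1-2/q)(1-4/q)^2|U_i|-(1+1/q)|U_i|+E_i\\
&\ge E_i-\tfrac{11}q|U_i|\ \ge\ T^2/q\ =\ q^3B^2,
\end{aligned}
$$
where the last inequality uses Lemma 14. Thus $f\ge q^3$. At any time, at most three crates are not closed, and at most $(q+1)^2$ slots meet $W_i$. Lemma 15 therefore applies in lines 3 and 7.

*All units end up in crates.* Every unit of the base state lies inside some window. It is extracted, at the latest, when that window is processed.

*Joining the start to the target.* Apply the whole construction to the target state as well. We obtain two states in which all units are in crates. Each has at most
$$\frac{|M|}{4(1-2/q)B^2}+1\le0.3\,|M|/B^2$$
crates. By (3), the map has at least $0.75\,|M|/B^2$ slots. Their adjacency graph is 2-connected, because each hall contains a rectangular block of slots and adjacent halls share a sector.

In the first state, add one empty crate for each crate of the second state. More than ten slots remain vacant. By Lemma 15(b), transfer each unit to the corresponding new crate, at the position it has there in the second state. Discard the old crates, and use Lemma 15(a) to bring the new ones to their slots. Finally, reverse the moves that led from the target to the second state.

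The numbers of slots, windows and transfers are polynomial in $n$, $q$ and the number of halls. Algorithm 1 is run twice, with $1/\tau=q^3n^2$. So the total time is polynomial. $\square$

## 8. Limits of the Completeness Range

The next result bounds how far the two density constants can be improved.

**Proposition 18.**

*(a) For every $\rho>1/3$, there is an unsolvable instance in a square box with density less than $\rho$.*

*(b) For every $\rho>1/2$ and $\delta>0$, there is an unsolvable instance in an $L\times L$ box with density less than $\rho$ and all sides at most $\delta L$.*

*Proof.* (a) Place three units of side $s$, slightly larger than $1/3$, in the unit box. If their centres were ever collinear, the outer two would be at $L_\infty$ distance at least $2s>1-s$, which is impossible. So the orientation of the triangle of centres never changes, and two of the units cannot be exchanged while the third returns to its place.

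(b) For an integer $k\ge2$, consider the classical Pythagorean tiling. It consists of the translates of the *large* square $[0,k]^2$ and the *small* square $[k,2k-1]\times[0,k-1]$ by the lattice generated by $(k,k-1)$ and $(1-k,k)$. Each small square is enclosed by four large ones. Each side of a large square shares a segment of length 1 with another large square.

In the box $[0,L]^2$, with $L$ an integer, put a unit on every large square that lies inside the box. Leave a small square empty if all four of its neighbours hold such units. Fill every remaining grid cell with a $1\times1$ unit.

Every side of every unit now touches another unit or the wall along a segment of length at least 1. Hence no move is possible, and a target that exchanges two equal units is unreachable. As $L$ grows, the density tends to $k^2/(k^2+(k-1)^2)$. Choose $k$ so that this is below $\rho$, and then choose $L$ large. $\square$

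On arbitrary maps, a bound on the overall density alone does not help. Take a PSPACE-hard instance with $8\times8$ units (Abrahamsen et al., 2025). At an outermost edge, attach a corridor of width 1 that leads to a large empty area. The density falls below any fixed positive constant, while the available moves stay the same.

## 9. Conclusion

Earlier tractability results for large units rely on free space that is already in the right places. We have shown that square units of mixed sizes can create that space themselves. A density of 1/40 suffices inside square rooms, given a path for each unit. An overall density just below 1/4 suffices on wide maps with sufficiently small units. In both cases, a plan is found in polynomial time.

Several questions remain open. The threshold for a single room lies between 1/40 and 1/3, and the threshold for small units lies between 1/4 and 1/2. The width required in Theorem 17 is very large, so that result is asymptotic. We have not tried to minimize solution length, and we report no experiments. Lemma 5 uses the fact that a unit is no wider than it is tall, so rectangles of unbounded aspect ratio would need a different argument.
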